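# Inversion or check function? A pointwise oracle inequality for non-crossing quantile curves

Claude

*Autonomous unpublished manuscript*

**Summary.** A conditional quantile can be estimated by inverting a local polynomial fit of the conditional distribution function, or by a local polynomial fit under the check function. The first method needs the distribution function to be smooth in the covariate, and the second needs smooth quantile curves. We ask whether one has to know which is the case. We construct a non-crossing estimate whose error at a given point is bounded, up to a constant factor, by the usual stochastic term plus the *smaller* of the two approximation errors over a band of neighbouring levels. This holds in every dimension if the design and conditional densities are bounded above and below and the band is wide compared with the local variation of the conditional distribution. For Lipschitz conditional distribution functions with Hölder smoothness $\beta>1$ of an unknown one of the two kinds, the usual pointwise minimax rate is attainable if and only if the width of the band is at least of the order of the optimal bandwidth. The proof rests on a rigidity property of mutually inverse polynomial families.

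*Keywords*: Conditional distribution; Local polynomial estimate; Minimax rate; Non-crossing quantile curves; Remez inequality

## 1. Introduction

Let $F(y|x)$ be the conditional distribution function of $Y$ given $X=x$, with density $f(y|x)$ and quantiles $q_p(x)$. There are two classical ways to estimate $q_p(x_0)$ by local smoothing. Write $\mathcal P$ for the polynomials of degree at most $r\ge1$, and $K_i=K\{(X_i-x_0)/h\}$ for kernel weights. The first method computes

$$\hat F(y|\cdot)=\arg\min_{P\in\mathcal P}\sum_{i=1}^nK_i\{I(Y_i\le y)-P(X_i)\}^2 \tag{1.1}$$

and inverts $\hat F(\cdot|x_0)$. This function need not be monotone, but Dette and Volgushev (2008) showed how to obtain non-crossing curves from it. The second method (Chaudhuri, 1991; Yu and Jones, 1998) computes

$$\hat Q(u|\cdot)\in\arg\min_{P\in\mathcal P}\sum_{i=1}^nK_i\,\rho_u\{Y_i-P(X_i)\},\qquad \rho_u(v)=v\{u-I(v<0)\}. \tag{1.2}$$

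Its crossings can be removed by rearrangement (Chernozhukov *et al.*, 2010).

In their remark 5, Dette and Volgushev (2008) compared the local linear versions. The biases are proportional to

$$-h^2\,\frac{\partial_x^2F(y|x_0)}{f(y|x_0)}\bigg|_{y=q_p(x_0)}\qquad\text{and}\qquad h^2q_p''(x_0) \tag{1.3}$$

respectively. Either can vanish while the other is large or does not exist. A covariate that changes mixture proportions favours (1.1), and one that shifts the response favours (1.2). Peracchi (2002) and Koenker *et al.* (2013) discuss the merits of the two approaches.

This comparison suggests a question that does not seem to have been asked. *Is there one non-crossing estimate that does as well at the point $x_0$ as the better of the two methods, uniformly in the underlying distribution?* For an integrated loss, validation on held-out data would settle the matter. But validation detects only average errors, and a wrongly specified fit might be accurate on most of the window and inaccurate at $x_0$.

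We show that this can indeed happen if smoothness is required only at the level $p$ that appears in (1.3). Then no estimate has the desired property. It cannot happen if a narrow band of neighbouring levels is taken into account. Section 2 defines the estimate, and Section 3 gives the oracle inequality and the critical width of the band. Section 4 states the deterministic result behind them and relates it to earlier work. Examples are in Section 5 and proofs in Appendix A.

The closest statistical results concern pointwise selection of the bandwidth for one fixed quantile method (Reiß *et al.*, 2009; Spokoiny *et al.*, 2013) and selection among linear kernel estimates (Goldenshluger and Lepski, 2008). Recent minimax theory for conditional distributions (Schmidt-Hieber and Zamolodtchikov, 2024; Tang and Yang, 2025) prescribes which representation of the distribution is smooth. Here the representation is unknown, and the two candidates are related by a non-linear operation.

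## 2. A non-crossing estimate based on both fits

We observe $2n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, with $X\in\mathcal X=[-1,1]^d$. Fix $x_0\in\mathcal X$, possibly on the boundary, and $h\le1$. Put

$$\mathcal B=\{x\in\mathcal X:|x-x_0|\le h\},\qquad N=nh^d.$$

The kernel is bounded and non-negative, vanishes outside the unit ball and is bounded away from 0 near the origin. Let $J\subset(0,1)$ be the compact interval of levels of interest, which may be a single point. Write $J_w=J+[-w,w]$.

Compute (1.1) and (1.2) from the first $n$ observations. If the local design matrix is singular, all estimates are set to 0. The first candidate is the unsmoothed form of the estimate of Dette and Volgushev (2008),

$$\hat q^{(1)}_p=G^{-1}\Big[\int I\{\hat F(y|x_0)\le p\}\,\mathrm dG(y)\Big], \tag{2.1}$$

where $G$ is any continuous, strictly increasing distribution function. The second candidate $\hat q_p^{(2)}$ is the increasing rearrangement of $p\mapsto\hat Q(p|x_0)$ on $J$.

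To choose between them we use the whole fitted polynomials, and not just their intercepts. If both fits were exact they would be inverse to each other. We therefore consider, for $x\in\mathcal B$,

$$\Delta(x,u)=\hat F\{\hat Q(u|x)|x\}-u,\qquad D(x)=\sup_{u\in J_{w/2}}|\Delta(x,u)|.$$

Choose measurably a level $u(x)\in J_{w/2}$ with $|\Delta\{x,u(x)\}|\ge D(x)/2$. Let $\xi(x)$ be the sign of $\Delta\{x,u(x)\}$ and let $\gamma(x)=\hat Q\{u(x)|x\}$. The two fits assign different probabilities to the event $Y\le\gamma(x)$, and the second half of the sample is used to compare them:

$$T_1=\frac1N\sum_{i>n,\,X_i\in\mathcal B}\xi(X_i)\big[I\{Y_i\le\gamma(X_i)\}-\hat F\{\gamma(X_i)|X_i\}\big],$$

$$T_2=\frac1N\sum_{i>n,\,X_i\in\mathcal B}\xi(X_i)\big[I\{Y_i\le\gamma(X_i)\}-u(X_i)\big].$$

The final estimate is

$$\hat q_p(x_0)=\hat q_p^{(\hat k)},\qquad \hat k\in\arg\min_{k=1,2}|T_k|,\qquad p\in J. \tag{2.2}$$

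*Remark 1.* The index $\hat k$ may depend on $x_0$ but not on $p$. Hence (2.2) is non-decreasing in $p$ for every sample, and the curves do not cross. The selection involves no threshold. Since $\hat Q$ can be taken piecewise constant in $u$, finding $u(x)$ is a finite search.

## 3. Oracle inequality and asymptotic results

Fix $L\ge2^d$ and $\kappa\in(0,\frac14)$. We use the following assumptions.

(A1) $X$ has a density $f_X$ with $1/L\le f_X\le L$ on $\mathcal X$.

(A2) For all $x$, $f(\cdot|x)\le L$ on $\mathbb R$ and $f(\cdot|x)\ge1/L$ on $[q_\kappa(x),q_{1-\kappa}(x)]$.

(A3) $|F(y|x)-F(y|x')|\le L|x-x'|$ for all $x,x',y$.

For a function $g$ let $\mathcal E(g)=\inf_{P\in\mathcal P}\sup_{\mathcal B}|g-P|$. The approximation errors of the two methods are

$$b_1=\sup_{u\in J_w}\mathcal E[F\{q_u(x_0)|\cdot\}],\qquad b_2=\sup_{u\in J_w}\mathcal E(q_u).$$

The local variation of the conditional distribution is

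$$\nu=\sup_{x\in\mathcal B}\sup_y|F(y|x)-F(y|x_0)|.$$

Under (A3) we have $\nu\le Lh$.

**Theorem 1.** There are positive constants $c_0,C_0,C_1$, depending only on $d,r,L,\kappa$ and $K$, with the following property. Assume (A1), (A2), $J_w\subset[2\kappa,1-2\kappa]$ and $w\ge C_0\nu$. Then, for $1\le z\le c_0nh^d$, with probability at least $1-C_1e^{-z}$,

$$\sup_{p\in J}|\hat q_p(x_0)-q_p(x_0)|\le C_1\Big\{\min(b_1,b_2)+\Big(\frac z{nh^d}\Big)^{1/2}\Big\}. \tag{3.1}$$

*Remark 2.* Integration over $z$ bounds the expected error, truncated at 1, by $C\{\min(b_1,b_2)+(nh^d)^{-1/2}\}$. There is no logarithmic factor, and the larger approximation error does not appear.

Let $d=r=1$, let $F$ be twice continuously differentiable and let $x_0$ be an interior point. If $J=\{p\}$ and $h,w\to0$, then $b_1/h^2\to|\partial_x^2F|/4$ and $b_2/h^2\to|q_p''|/4$. Thus (3.1) contains the smaller of the two terms in (1.3), up to a constant.

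The bandwidth can also be selected, by the method of Lepski (1990). Let $s(h)=\{(d+2)\log(n)/(nh^d)\}^{1/2}$. Let $\mathcal H$ consist of the bandwidths $h=2^{-j}\le w/(C_0L)$ with $s(h)^2\le c_0$. Define $\hat h$ as the largest $h\in\mathcal H$ such that

$$\sup_{p\in J}|\hat q_{p,h}(x_0)-\hat q_{p,h'}(x_0)|\le4C_1s(h')\qquad\text{for all }h'\in\mathcal H,\ h'\le h.$$

This rule involves $L$ and $\kappa$ but no further smoothness information. It does not depend on $p$, so the curves still do not cross.

**Corollary 1.** Assume (A1)–(A3) and fix $w>0$ with $J_w\subset[2\kappa,1-2\kappa]$. For large $n$, with probability at least $1-C/n$, simultaneously for all $x_0\in\mathcal X\cap n^{-1}\mathbb Z^d$,

$$\sup_{p\in J}|\hat q_{p,\hat h}(x_0)-q_p(x_0)|\le C\min_{k=1,2}\ \min_{h\in\mathcal H}\{b_k(x_0,h)+s(h)\}.$$

So the better method may change along the curve. At other points, using the nearest grid point adds an error $O(1/n)$.

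We next show that the band of levels is necessary. Fix $\beta>1$, $x_0=0$ and $p\in(2\kappa,1-2\kappa)$. Call a function $\beta$-smooth if its derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous on $\mathcal X$ with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Among the distributions satisfying (A1)–(A3), define

$$\mathcal F_1(w)=\{F\{q_u(0)|\cdot\}\text{ is }\beta\text{-smooth whenever }|u-p|\le w\},$$

$$\mathcal F_2(w)=\{q_u(\cdot)\text{ is }\beta\text{-smooth whenever }|u-p|\le w\}.$$

Let $R_n(\mathcal F)=\inf_{\tilde q}\sup_{\mathcal F}\mathbb E\{|\tilde q-q_p(0)|\wedge1\}$, where the infimum is over all estimates. Put $h_n=n^{-1/(2\beta+d)}$.

**Theorem 2.** Let $w=w_n$ be any sequence with $0\le w\le\min(p,1-p)-2\kappa$.

(a) $R_n\{\mathcal F_1(w)\}\asymp R_n\{\mathcal F_2(w)\}\asymp h_n^\beta$.

(b) For some $c>0$ and all large $n$,

$$R_n\{\mathcal F_1(w)\cup\mathcal F_2(w)\}\ge c\max\Big[h_n^\beta,\ \min\big\{(nw)^{-\beta/(2\beta+d-1)},\,n^{-\beta/(3\beta+d-1)}\big\}\Big]. \tag{3.2}$$

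For $d=1$ this is the exact order.

(c) The risk over the union is $O(h_n^\beta)$ if and only if $\liminf w_n/h_n>0$. In that case estimate (2.2) attains this rate.

*Remark 3.* Take $d=1$ and $\beta=2$. If we know which of the two functions differentiated in (1.3) has a bounded second derivative, the minimax rate is $n^{-2/5}$. If we know only that one of them has, it is $n^{-1/3}$. The rate $n^{-2/5}$ returns exactly when the assumption extends to a band of levels of width at least of order $n^{-1/5}$. For $d\ge2$ and $w=o(h_n)$ we do not claim that (3.2) is sharp.

## 4. Rigidity of mutually inverse polynomial families

If the test selects the method with the larger approximation error, the two fits must be nearly inverse to each other on most of $\mathcal B$. The next result carries this relation to $x_0$. We write $|E|$ for Lebesgue measure.

**Theorem 3.** For $r\ge1$ and $L\ge1$ there are $\delta>0$ and $C<\infty$ with the following property. Let $I,U\subset\mathbb R$. For $y\in I$ and $u\in U$, let $A(\cdot,y)$ and $B(\cdot,u)$ be real polynomials of degree at most $r$. Let $E\subset[0,1]$ be measurable with $|E|\ge1-\delta$. Suppose that for each $t\in E$ there is an increasing bijection $F_t$ of $\mathbb R$, with $F_t$ and $F_t^{-1}$ both $L$-Lipschitz, such that

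$$|A(t,y)-F_t(y)|\le\eta\quad(y\in I),\qquad|B(t,u)-F_t^{-1}(u)|\le\eta\quad(u\in U). \tag{4.1}$$

Let $p\in U$ and $y_0=B(0,p)$. If $B(t,p)\in I$ and $A(t,y_0)\in U$ for all $t\in[0,1]$, then

$$|A\{0,B(0,p)\}-p|\le C\eta.$$

Nothing is assumed for $t\notin E$, and $E$ may omit a whole neighbourhood of 0. The relation to earlier work is as follows.

(a) For a polynomial $V$ of degree at most $r$, Remez's inequality gives

$$\sup_{[0,1]}|V|\le(4/|E|)^r\sup_E|V|. \tag{4.2}$$

It does not apply to $t\mapsto A\{t,B(t,p)\}-p$, because $A$ is not assumed to be smooth, or even continuous, in $y$.

(b) Journé (1988) proved that a function which is smooth along two transversal foliations is jointly smooth. From his proof we borrow the idea of interpolating along a grid of leaves. Our leaves are horizontal lines and quantile curves. They may be tangent, and the bound must be uniform over all such degeneracies. We show that, on a large set, the composition in (a) is close to an algebraic function of bounded degree. We then control this function through its valency, as in Roytwarf and Yomdin (1997).

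(c) The comparison of $T_1$ and $T_2$ is a local version of the Scheffé test (Devroye and Lugosi, 2001). On its own it controls only an average over $\mathcal B$.

(d) For linear functionals, Cai and Low (2004) described the minimax risk over a union of convex classes by a modulus of continuity, which also involves pairs from different classes. Theorem 3 plays the role of a bound for such pairs. Goldenshluger and Lepski (2008) compare two estimates through the convolution of their kernels. That device relies on linearity and is not available for (1.1) and (1.2).

## 5. Examples

Let $d=1$ and $x_0=0$, and fix $J$ and $w>0$.

*A steep regression line.* Let $Y=\lambda X+Z$, with $Z$ standard normal and independent of $X$, and $1\le\lambda=o(n)$. For $r=1$ we have $b_2=0$, whereas $b_1\asymp(\lambda h)^2$ for small $\lambda h$. The constants in theorem 1 do not depend on $\lambda$, and $\nu\le\lambda h$. With $h=c/\lambda$, estimate (2.2) has error of order at most $(\lambda/n)^{1/2}$. The bound $b_1+(nh)^{-1/2}$ for inversion is at best of order $(\lambda/n)^{2/5}$.

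*A shift and a mixture.* Let $F_0$ have a piecewise constant density, positive on an interval, with a jump at its $p$-quantile 0, where $p\in J$. In the shift model $F(y|x)=F_0(y-x)$ we have $b_2=0$ and $b_1\asymp h$ for every $r$.

Now let $F(y|x)=F_0(y)+x\,\omega(y)$. Here $\omega$ has a small Lipschitz constant, vanishes outside the support of $F_0$ and is a non-zero constant near 0. This is a mixture of two distributions with proportions linear in $x$. Then $b_1=0$, whereas $q_p$ has a kink and $b_2\asymp h$.

With a small fixed bandwidth, (2.2) is $\sqrt n$-consistent in both models. The bound for the unsuitable method is at best of order $n^{-1/3}$.

These statements concern orders of magnitude. Our proof does not give useful numerical values for the constants.

## Appendix A: Proofs

The constants $c,C>0$ may change from line to line.

### A.1. Proof of theorem 3

We use the following theorem of Cartwright (1935). If $R(t)=\sum a_jt^j$ is holomorphic in $|t|<1$ and takes no value more than $m$ times, then $|R(t)|\le C_m\max_{0\le j\le m}|a_j|\,(1-|t|)^{-2m}$.

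**Lemma 1.** Let $R$ be holomorphic in $|t|<2\tau$ and take no value more than $m$ times. If $E'\subset[0,\tau]$ and $|E'|\ge\tau/2$, then $\max_{|t|\le\tau}|R|\le C_m'\sup_{E'}|R|$.

*Proof.* We may take $\tau=\frac12$. If the assertion fails, there are $R_k$ and $E'_k$ with $\max_{|t|\le1/2}|R_k|=1$ and $\sup_{E_k'}|R_k|\to0$. By Cauchy's estimates and Cartwright's theorem the $R_k$ are locally uniformly bounded. A subsequence converges locally uniformly to a holomorphic $R\not\equiv0$. For each $\varepsilon>0$ the set $\{t\in[0,\frac12]:|R(t)|\le\varepsilon\}$ has measure at least $\frac14$. So $R$ vanishes on a set of positive measure, a contradiction. $\square$

In the rest of this subsection $\|\cdot\|$ is the supremum norm on $[0,1]$ and $\delta\le\frac18$. All constants, including those in $O(\eta)$, depend only on $r$ and $L$. We use freely that the coefficients and derivatives of a polynomial $V$ of degree at most $r$ are bounded by $C\|V\|$. By (4.2), for $V\ne0$,

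$$|\{t\in[0,1]:|V(t)|\le\theta\|V\|\}|\le4\theta^{1/r}. \tag{A.1}$$

Put $P(t)=B(t,p)$, $S(t)=A(t,y_0)$ and $a=\|S-p\|$. We must bound $|S(0)-p|$. We may therefore assume $a>M\eta$, where the large constant $M$ is chosen below.

*Step 1: both polynomials vary on the scale $a$.* Suppose that a function $V$ and a number $u$ satisfy $F_t\{V(t)\}=u+O(\eta)$ on $E$. Since $F_t(y_0)=S(t)+O(\eta)$ on $E$, the Lipschitz bounds give

$$L^{-1}|S(t)-u|-C\eta\le|V(t)-y_0|\le L|S(t)-u|+C\eta,\qquad t\in E. \tag{A.2}$$

By (4.1) this applies to $(V,u)=(P,p)$. For large $M$, inequality (4.2) then gives $ca\le\|P-y_0\|\le Ca$. As $P(0)=y_0$, we also have $\|P'\|\ge ca$.

There is a point $t\in E$ with $t\le2\delta$. At this point (A.2) gives $|S(t)-p|\le Ca\delta+C\eta\le a/2$, if $\delta$ is small and $M$ is large. Hence $\|S'\|\ge a/2$.

*Step 2: curves that cross the line $y=y_0$ transversally.* By (A.1), for small $c$ the set $\{t\in E\cap[\frac18,\frac78]:|S'(t)|\ge ca\}$ has measure at least $\frac12$. It therefore contains points $t_0,\dots,t_r$ at mutual distances at least $1/(4r+4)$. Put

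$$u_j=S(t_j)\in U,\qquad P_j(t)=B(t,u_j)-B(t_j,u_j)+y_0.$$

By (4.1) at $t_j$ we have $B(t_j,u_j)=y_0+O(\eta)$. Consequently

$$P_j(t_j)=y_0,\qquad F_t\{P_j(t)\}=u_j+O(\eta)\quad(t\in E). \tag{A.3}$$

So (A.2) holds for $(P_j,u_j)$, and (4.2) gives $\|P_j-y_0\|\le Ca$.

If $\delta<\zeta\le\frac14$, there is a $t\in E$ with $\zeta\le|t-t_j|\le2\zeta$. Expanding both polynomials in the first inequality of (A.2) around $t_j$ yields

$$2\zeta|P_j'(t_j)|\ge ca\zeta-Ca\zeta^2-C\eta.$$

Fix $\zeta$ small and then $M$ large. We obtain $|P_j'(t_j)|\ge ca$.

*Step 3: moving interpolation nodes.* The polynomials $(P-y_0)/a$ and $(P_j-y_0)/a$ have bounded coefficients. The former vanishes at 0. The latter vanishes at $t_j$, where its derivative is bounded away from 0. By the inverse function theorem there are $\tau=\tau(r,L)\in(0,\frac12]$ and holomorphic functions $\sigma_j$ on $|t|<2\tau$, real for real $t$, such that

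$$P_j\{\sigma_j(t)\}=P(t),\quad\sigma_j(0)=t_j,\quad|\sigma_j(t)-t_j|\le\frac1{12r+12},\quad P_j'\{\sigma_j(t)\}\ne0. \tag{A.4}$$

The nodes $\sigma_j(t)$ are uniformly separated, and they lie in $[0,1]$ for real $t$. Define

$$E'=\{t\in E\cap[0,\tau]:\sigma_j(t)\in E\text{ for all }j\}.$$

If $\sigma_j(t)\notin E$, then $P(t)$ lies in $P_j([0,1]\setminus E)$, a set of measure at most $Ca\delta$. Since $P$ is at most $r$-to-one, those $t$ for which also $|P'(t)|>a\delta^{1/2}$ have measure at most $C\delta^{1/2}$. By (A.1) and step 1, the set where $|P'|\le a\delta^{1/2}$ has measure at most $C\delta^{1/(2r)}$. We now fix $\delta$ so small that $|E'|\ge\tau/2$.

*Step 4: an algebraic approximation.* The functions

$$\ell_j(t)=\prod_{k\ne j}\frac{t-\sigma_k(t)}{\sigma_j(t)-\sigma_k(t)},\qquad R(t)=\sum_{j=0}^r(u_j-p)\ell_j(t)$$

are holomorphic in $|t|<2\tau$, and $|\ell_j|\le C$. For $t\in[0,\tau]$, Lagrange's formula for the polynomial $A\{\cdot,P(t)\}-p$ reads

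$$A\{t,P(t)\}-p=\sum_{j=0}^r\big[A\{\sigma_j(t),P(t)\}-p\big]\ell_j(t). \tag{A.5}$$

At $t=0$ this says that $S(0)-p=R(0)$. For $t\in E'$ the left-hand side is $O(\eta)$ by (4.1). Moreover, by (4.1), (A.4) and (A.3),

$$A\{\sigma_j(t),P(t)\}=F_{\sigma_j(t)}[P_j\{\sigma_j(t)\}]+O(\eta)=u_j+O(\eta).$$

Hence $|R|\le C\eta$ on $E'$.

*Step 5: extrapolation to 0.* If $R$ is constant we are done. Otherwise fix $v\in\mathbb C$ and consider $r+2$ polynomial equations in $(t,s_0,\dots,s_r)\in\mathbb C^{r+2}$. The first $r+1$ are $P_j(s_j)=P(t)$. The last is the equation $R=v$, with $\sigma_j(t)$ replaced by $s_j$ and multiplied by $\prod_{j<k}(s_j-s_k)$.

Every root of $R(t)=v$ in the disc gives a solution $(t,\sigma_0(t),\dots,\sigma_r(t))$. This solution is isolated. Indeed, near it the first $r+1$ equations force $s_j=\sigma_j(t)$ by (A.4), and the zeros of $R-v$ are isolated. By Bézout's inequality, the number of isolated solutions is at most the product of the degrees, which is bounded in terms of $r$. Lemma 1 now gives $|S(0)-p|=|R(0)|\le C\eta$. $\square$

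### A.2. Proof of theorem 1

Put $s=(z/N)^{1/2}$ and $b=\min(b_1,b_2)$. Since $\nu\le1/C_0$ and $s^2\le c_0$, we may assume that $\nu+s$ is as small as required. For $u\in[2\kappa,1-2\kappa]$, $x\in\mathcal B$ and $|v|\le\kappa/L$, assumption (A2) gives

$$|v|/L\le|F\{q_u(x)+v|x\}-u|\le L|v|,\qquad|q_u(x)-q_u(x_0)|\le L\nu. \tag{A.6}$$

In particular $\mathcal E(q_u)\le L\nu$. Also $\mathcal E\{F(y|\cdot)\}\le\nu$ for every $y$.

The next lemma is of a standard type (compare Chaudhuri (1991) and Guerre and Sabbah (2012)). We prove it because our densities need not be continuous.

**Lemma 2.** With probability at least $1-Ce^{-z}$, for all $x\in\mathcal B$, $y,y'\in\mathbb R$ and $u\in[2\kappa,1-2\kappa]$:

(a) $|\hat F(y|x)-F(y|x)|\le C[\mathcal E\{F(y|\cdot)\}+s]$;

(b) $|\hat F(y|x)-\hat F(y'|x)|\le C(|y-y'|+s)$;

(c) $|\hat Q(u|x)-q_u(x)|\le C\{\mathcal E(q_u)+s\}$.

*Proof.* Let $\mathbf m(x)$ be the vector of monomials of degree at most $r$ in $(x-x_0)/h$. The set $(\mathcal B-x_0)/h$ contains an orthant of the unit ball. So the supremum norm on $\mathcal B$ of a polynomial is equivalent to the norm of its coefficients in this basis.

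By Bernstein's inequality, with probability at least $1-Ce^{-cN}$, at most $CN$ of $X_1,\dots,X_n$ lie in $\mathcal B$ and the matrix $\Gamma=N^{-1}\sum_iK_i\mathbf m(X_i)\mathbf m(X_i)^{\mathrm T}$ has smallest eigenvalue at least $c$. Condition on such a design.

The sets $\{(x,y):y\le P(x)\}$, $P\in\mathcal P$, form a Vapnik–Chervonenkis class. Symmetrization and the entropy bound (van der Vaart and Wellner, 1996), followed by the bounded differences inequality, show that with probability at least $1-e^{-z}$

$$\sup_{P\in\mathcal P}\Big|\frac1N\sum_{i=1}^nK_i\mathbf m(X_i)\big[I\{Y_i\le P(X_i)\}-F\{P(X_i)|X_i\}\big]\Big|\le Cs. \tag{A.7}$$

We have $\hat F(y|x)=\sum_iW_i(x)I(Y_i\le y)$, where $W_i(x)=N^{-1}K_i\mathbf m(x)^{\mathrm T}\Gamma^{-1}\mathbf m(X_i)$. These weights reproduce polynomials, and $\sum_i|W_i(x)|\le C$. By (A.7), $\hat F(y|x)$ is within $Cs$ of $\sum_iW_i(x)F(y|X_i)$. This gives (a) and (b).

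For (c), let $P_u$ be a best approximation of $q_u$, and let $V\in\mathcal P$ with $\sup_{\mathcal B}|V|=1$. Along the ray $P_u+\lambda V$, the objective in (1.2), divided by $N$, has the subgradient

$$\frac1N\sum_iK_iV(X_i)\big[I\{Y_i\le P_u(X_i)+\lambda V(X_i)\}-u\big].$$

For $0\le\lambda\le\kappa/L$, (A.6) and (A.7) bound it below by $c\lambda-C\{\mathcal E(q_u)+s\}$. So it is positive at $\lambda=C'\{\mathcal E(q_u)+s\}$ for a suitable $C'$, whatever $V$ is. By convexity every minimizer lies within this distance of $P_u$. $\square$

We work on the event of lemma 2. We use one elementary property of (2.1): if $\hat F(y|x_0)-p$ has the sign of $y-q$ whenever $|y-q|>v$, then $|\hat q_p^{(1)}-q|\le v$. Also, rearrangement does not increase the supremum distance to the continuous increasing function $p\mapsto q_p(x_0)$.

*Step 1: localization.* By lemma 2 and (A.6) there is a constant $C_2$ such that, for $u\in J_w$ and $x\in\mathcal B$:

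- both $q_u(x)$ and $\hat Q(u|x)$ are within $C_2(\nu+s)$ of $q_u(x_0)$;
- $\hat F(y|x_0)-u$ has the sign of $y-q_u(x_0)$ whenever $|y-q_u(x_0)|>C_2(\nu+s)$.

Both candidates therefore have error at most $C_2(\nu+s)$. This proves the theorem if $s\ge\nu$, so assume $s<\nu$.

Say that $y$ is *near level* $u$ if $|y-q_u(x_0)|\le2C_2\nu$. In particular, $q_u(x)$ and $\hat Q(u|x)$ are near level $u$. If $y$ is near level $u\in J_{w/2}$ and $C_0$ is large, then

$$|F(y|x)-u|+|\hat F(y|x)-u|\le C\nu\le w/4\qquad(x\in\mathcal B). \tag{A.8}$$

Thus $y=q_{u'}(x)$ for some $u'$ with $|u'-u|\le w/4$. Taking $x=x_0$ shows that $\mathcal E\{F(y|\cdot)\}\le b_1$. Hence, for such $y$,

$$|\hat F(y|x)-F(y|x)|\le C(b_1+s)\qquad(x\in\mathcal B). \tag{A.9}$$

*Step 2: where the fits agree, both are accurate.* For $x\in\mathcal B$ and $u\in J_{w/2}$ let

$$e_1(x,u)=|\hat F\{q_u(x)|x\}-u|,\qquad e_2(x,u)=|\hat Q(u|x)-q_u(x)|.$$

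By (A.9) and lemma 2(c), $e_k\le C(b_k+s)$ for $k=1,2$. Lemma 2(b) then gives $e_1\le|\Delta|+C(b_2+s)$. Inequalities (A.6) and (A.9), with $y=\hat Q(u|x)$, give $e_2\le C(|\Delta|+b_1+s)$. These four bounds together yield

$$e_1(x,u)+e_2(x,u)\le C\{|\Delta(x,u)|+b+s\}. \tag{A.10}$$

Put $\bar e_k=\sup_{u\in J_{w/4}}e_k(x_0,u)$. The second candidate has error at most $\bar e_2$ on $J$. The first has error at most $L\bar e_1$. To see this, note that a point $y$ near level $p\in J$ equals $q_u(x_0)$ with $u\in J_{w/4}$ and $|u-p|\ge|y-q_p(x_0)|/L$. So $\hat F(y|x_0)-p$ has the correct sign if $|y-q_p(x_0)|>L\bar e_1$. All other $y$ are covered by step 1.

It remains to prove $\bar e_{\hat k}\le C(b+s)$. This is clear if $b_{\hat k}=b$.

*Step 3: the test.* Given the first half of the sample, $T_k$ is a sum of $n$ independent terms. Each is bounded by $C/N$ and is non-zero with probability at most $Ch^d$. By Bernstein's inequality, with probability at least $1-4e^{-z}$, both $T_k$ are within $Cs$ of their conditional means $\bar T_k$. By (A.9), (A.6) and the bound on $e_2$,

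$$|\bar T_k|\le C(b_k+s),\qquad\bar T_2-\bar T_1\ge\frac1{2h^d}\int_{\mathcal B}D(x)f_X(x)\,\mathrm dx.$$

Suppose that $b_{\hat k}>b$. Then the larger of $|T_1|$ and $|T_2|$ is at most $C(b+s)$. So the average $\bar D$ of $D$ over $\mathcal B$ is at most $C(b+s)$.

*Step 4: from the average to the point.* Since $\mathcal B$ is convex, a uniform point of $\mathcal B$ can be written as $x_t=x_0+t(x^*-x_0)$. Here $x^*\in\partial\mathcal B$, and $t$ is independent of $x^*$ with density $d\,t^{d-1}$ on $[0,1]$. Hence there is a fixed $x^*$ with $\int_0^1D(x_t)t^{d-1}\,\mathrm dt\le\bar D$.

Take $\delta$ from theorem 3. By Markov's inequality on $[\delta/2,1]$, the set $E=\{t:D(x_t)\le(2/\delta)^d\bar D\}$ has measure at least $1-\delta$. By (A.10),

$$e_1(x_t,u)+e_2(x_t,u)\le\eta:=C(b+s)\qquad(t\in E,\ u\in J_{w/2}). \tag{A.11}$$

Fix $p'\in J_{w/4}$ and put

$$A(t,y)=\hat F(y|x_t),\quad B(t,u)=\hat Q(u|x_t),\quad U=J_{w/2},\quad I=\{B(t,p'):0\le t\le1\}.$$

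Let $F_t$ equal $F(\cdot|x_t)$ on $[q_\kappa(x_t),q_{1-\kappa}(x_t)]$, continued with slope 1 outside this interval.

Every $y\in I$ is near level $p'$. By (A.8), for every $t$ we have $A(t,y)\in U$ and $y=q_u(x_t)$ for some $u\in U$. Thus (A.11) implies (4.1), and theorem 3 gives $|\Delta(x_0,p')|\le C(b+s)$. By (A.10), $\bar e_1+\bar e_2\le C(b+s)$. $\square$

### A.3. Proof of corollary 1

Apply theorem 1 with $z=(d+2)\log(n)$ to all $O\{n^d\log(n)\}$ pairs $(x_0,h)$. The function $b(h)=\min_kb_k(x_0,h)$ is non-decreasing and at most $Ch$. So for large $n$ there is a largest $h^*\in\mathcal H$ with $b(h^*)\le s(h^*)$.

For $h\le h^*$ the error is at most $2C_1s(h)$. Hence $\hat h\ge h^*$, and the error at $\hat h$ is at most $6C_1s(h^*)$. Finally, $s(h)\ge s(h^*)$ for $h\le h^*$, while $b(h)\ge b(2h^*)>2^{-d/2}s(h^*)$ for $h>h^*$ in $\mathcal H$. $\square$

### A.4. Proof of theorem 2

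*Upper bounds.* Take $r=\lceil\beta\rceil-1$, so that $\mathcal E(g)\le Ch^\beta$ for $\beta$-smooth $g$. On $\mathcal F_2(w)$, lemma 2(c) with $u=p$ and $h=h_n$ gives the rate $h_n^\beta$.

On $\mathcal F_1(w)$ take $h=h_n$. Let $H(y)$ be $\hat F(y|0)$ plus the average of the residuals $I(Y_i\le y)-\hat F(y|X_i)$ over those $i\le n$ with $|X_i|\le\theta h$. This is a linear estimate whose weights reproduce polynomials at 0. They differ from the uniform weights on $\{|X_i|\le\theta h\}$ by at most $C\theta$ in $\ell^1$-norm.

Fix $\theta$ so small that $1/L-C\theta L\ge1/(2L)$. For large $n$, the conditional mean of $H$ given the design then has three properties:

- it equals $p+O(h^\beta)$ at $q_p(0)$;
- it has slope at least $1/(2L)$ within distance $\kappa/(2L)$ of $q_p(0)$;
- it is within $Ch$ of $F(\cdot|0)$ everywhere.

As in (A.7), $H$ is uniformly within $Cs$ of this mean with probability at least $1-Ce^{-z}$, for $1\le z\le cN$. Applying (2.1) to $H$ gives an error of at most $C(h^\beta+s)$, and hence the rate $h_n^\beta$.

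On the union, for $w>0$, apply theorem 1 with $J=\{p\}$ and $h=\min\{h_n,w/(C_0L)\}$. The risk is at most $C\{h_n^\beta+(nw^d)^{-1/2}\}$. For any $w$, lemma 2(c) with $h=n^{-1/(2+d)}$ gives the bound $Cn^{-1/(2+d)}$. These bounds prove sufficiency in (c), and they match (3.2) when $d=1$.

*Lower bounds.* Let $X$ be uniform and let $\Lambda$ be the uniform distribution function on $[-p,1-p]$. Let $\omega$ be the trapezoid that equals 1 on $[\kappa-p,1-\kappa-p]$ and vanishes outside $[-p,1-p]$. Let $\psi$ be smooth and supported in the unit ball, with $0\le\psi\le1=\psi(0)$. For small $\varepsilon$ put

$$g(x)=\varepsilon\,\psi\{x/(C\varepsilon^{1/\beta})\},$$

where $C$ is so large that $g$ is $\beta$-smooth.

We use the two-point bound (Tsybakov (2009), theorem 2.2). If two members of a class have $\chi^2$-divergence $O(1/n)$ and their targets differ by $\varepsilon$, then the minimax risk is at least $c\varepsilon$.

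The distributions $\Lambda(y)$ and $\Lambda(y)+g(x)\omega(y)$ belong to both classes. Their divergence is $O(\varepsilon^{2+d/\beta})$, and their targets differ by $\varepsilon$. Taking $\varepsilon=h_n^\beta$ completes the proof of (a). It also gives (3.2) for $w\ge h_n$.

For $w<h_n$, let $\varepsilon$ be the minimum appearing in (3.2), and put $\ell=\max(w,4\varepsilon)$. Let $\phi$ be the trapezoid that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Writing $x^{(1)}$ for the first co-ordinate, set

$$v=y-\kappa x^{(1)}/2,\qquad\chi(x)=\phi\{\kappa x^{(1)}/(8\ell)\},$$

and define

$$F_2(y|x)=\Lambda(v)+g(x)\omega(v)\{1-\chi(x)\}\{1-\phi(v/\ell)\},$$

$$F_1(y|x)=F_2(y|x)+g(x)\omega(v)\chi(x).$$

We have $\varepsilon/\ell\le\frac14$, $\ell\to0$ and $\sup|\nabla g|\to0$. So for large $n$ both conditional densities lie in $[\frac12,\frac32]$ on $-p<v<1-p$, and (A1)–(A3) hold.

For $|v|\le\ell$ we have $F_2=p+v$. The quantile curves at levels $|u-p|\le w$ are therefore linear. So $F_2\in\mathcal F_2(w)$, with $q_p(0)=0$.

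For $|y|\le2\ell$ the product $\{1-\chi(x)\}\phi(v/\ell)$ vanishes. Hence

$$F_1(y|x)=p+y-\kappa x^{(1)}/2+g(x)\qquad(|y|\le2\ell,\ x\in\mathcal X).$$

Thus $q_u(0)=u-p-\varepsilon\in[-2\ell,2\ell]$ for $|u-p|\le w$. So $F_1\in\mathcal F_1(w)$, with $q_p(0)=-\varepsilon$.

The two conditional densities differ by at most $\varepsilon/\kappa$, and only for $x$ in a slab of volume at most $C\ell\varepsilon^{(d-1)/\beta}$. The divergence is at most $C\ell\varepsilon^{2+(d-1)/\beta}=O(1/n)$, which proves (3.2).

Finally, suppose that $w_n/h_n\to0$ along a subsequence. Since $\beta>1$, both terms of the minimum in (3.2) are then of larger order than $h_n^\beta$. This proves necessity in (c). $\square$
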